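# How Much Must Be Predicted for a Fair Allocation? Optimal Forecast Size in End-to-End Fairness Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-informed allocation compresses what is known about each stakeholder into a forecast, usually a point estimate, and then optimizes a fairness measure. We determine how large this forecast must be. With $R\ge2$ resources and bounded, conditionally independent impacts, we ask for a decision as good as the best one available with a $1-\varepsilon$ fraction of the resources. Size is either the number of predicted scenarios or the dimension of an arbitrary continuous summary. For a weighted utility sum, the mean suffices. Every other scale-invariant concave measure requires size $\Omega(\log^{R-1}(1/\varepsilon))$, so no finite forecast is exact, however it is trained. This rate is attained by $\alpha$-fairness. Two-level group $\alpha$-fairness has the same rate for integer $\alpha$, and rate $\Theta(\log^{R}(1/\varepsilon))$ otherwise. At the other extreme, one forecast of size $O(\varepsilon^{-(R+1)/2})$ serves all concave monotone measures, all feasible sets and all population sizes, and max-min fairness alone requires this size. The construction rests on an optimal scenario-reduction theorem that preserves conditional value-at-risk in every direction and at every level.

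## 1 Introduction

Hospitals and social agencies divide scarce resources among people whose benefits are uncertain. A predictor turns each person's features into a forecast, and an optimization model turns the forecasts into an allocation. The same predictor is reused as costs, budgets and cohorts change.

Wang and Chen (2026) formalize the fair version of this process as end-to-end fairness optimization (E2EFO). They train a point predictor for accuracy, accuracy parity and decision regret, and leave distributional forecasts to future work. This raises a question that precedes the choice of a training loss: *what must the predictor output for a fair decision to be possible at all?*

A small example shows what is at stake. Two resources share one budget, and their unit costs are continuously distributed near one. Each stakeholder's impacts are $(1,50)$ or $(50,1)$ with equal probability, and the objective is the sum of log utilities. Under any point prediction, the optimizer almost surely gives each stakeholder a single resource. The geometric mean of utility per unit of spending is then about $\sqrt{50}$. An even split gives about $25.5$ with certainty, and so reaches the same welfare with 28% of the budget. Neither more data nor a different loss removes this gap. Predicting the best mix is not a general remedy either, because that mix depends on the costs.

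Reporting the whole conditional distribution loses nothing, and rounding it to a grid takes order $\varepsilon^{-R}$ numbers at accuracy $\varepsilon$. We find the sizes that are actually needed. Our contributions are the following.

1. We prove an impossibility theorem. With at least two resources, the linear measures are the only scale-invariant concave measures that can be optimized exactly from finite forecasts. Every other one needs size $\Omega(\log^{R-1}(1/\varepsilon))$.
2. We determine the optimal size for $\alpha$-fairness and for the two-level measure of Wang and Chen. Both are attained by conditional moments, which are ordinary regression targets.
3. We construct a universal forecast of size $O(\varepsilon^{-(R+1)/2})$. It can be issued before the fairness measure, the groups, the constraints or the number of stakeholders is known.
4. We prove a matching lower bound for max-min fairness. In forecast size, max-min is as hard as all concave measures together.

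Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 applies them to fair decision-focused learning, and Section 6 concludes. The proofs are in the appendices.

## 2 Related Work

Our question comes from prediction-informed decision-making. Our methods come from the study of compact summaries and from geometric approximation.

### 2.1 Prediction-Informed Decisions

Decision-focused learning (DFL) trains a predictor for the quality of the resulting decisions (Donti et al., 2017; Wilder et al., 2019). Conditional means suffice for linear objectives (Elmachtoub and Grigas, 2022). They also suffice for nonlinear functions of *expected* aggregate outcomes (Garg and Li, 2026). E2EFO instead applies the nonlinear measure to *realized* utilities.

The closest work is Schutte et al. (2025). They characterize when one predicted scenario is insufficient, exhibit the failure to diversify used in our example, and propose predicting several scenarios. For a fixed optimization problem, they also note that one can predict the decision itself. That option disappears when an individual forecast must serve many instances. To our knowledge, the required size in this setting was not known for any inequality-averse measure with several resources.

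### 2.2 The Size of Sufficient Summaries

Dimension is a classical measure of information in mechanism design (Mount and Reiter, 1974) and in property elicitation (Frongillo and Kash, 2021). For scalar outcomes and Lipschitz convex losses, Gopalan et al. (2024) show that $\tilde O(\varepsilon^{-2/3})$ statistics give additive error $\varepsilon$. Additive accuracy for each individual is not enough here, since the worst-off member of a large population is determined by rare events.

We use three known devices: the Borsuk–Ulam argument for continuous encoders (DeVore et al., 1989), revealed-preference inequalities for homothetic demand (Afriat, 1967; Varian, 1983), and the elimination of ridge functions by directional differences (Pinkus, 2015).

### 2.3 Scenario Reduction and Geometric Approximation

Quantization in Wasserstein distance needs order $\varepsilon^{-R}$ scenarios in general (Graf and Luschgy, 2000). Moment matching (Høyland and Wallace, 2001) and methods tailored to a given tail level (Fairbrother et al., 2015) are established alternatives.

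A single convex body can be approximated with $O(\varepsilon^{-(R-1)/2})$ facets or vertices (Dudley, 1974; Bronshtein and Ivanov, 1975). We use their net on an enclosing sphere, in the approximate form of Chan (2006). Huang et al. (2016) treat random point sets, preserving either the expected width or its distribution up to an additive error in probability. We preserve all the zonoid trimmed regions of Koshevoy and Mosler (1997), with no lower limit on the probability level. The exponent $(R+1)/2$ also occurs in idempotent halfspace range searching (da Fonseca and Mount, 2010).

## 3 Problem Formulation: Forecasts for Fair Allocation

Fix $R\ge1$ and $\kappa>1$. Let $\Omega=[1,\kappa]^R$, and let $\mathcal P$ be the set of probability laws on $\Omega$ with the weak topology. Stakeholder $i\in[m]$ has impact vector $r_i\in\Omega$, receives $d_i\in\mathbb R^R_{\ge0}$, and obtains utility $u_i=r_i\cdot d_i$. The allocation $d$ must lie in a nonempty compact convex set $\mathcal S$.

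**Assumption 1** (Impacts). Given the features, $r_1,\dots,r_m$ are independent with laws $\mu_1,\dots,\mu_m\in\mathcal P$. The coordinates of each $r_i$ may be dependent.

**Assumption 2** (Fairness measures). A fairness measure $W:\mathbb R^m_{\ge0}\to[-\infty,\infty)$ is concave, nondecreasing, upper semicontinuous, and finite on positive vectors.

Write $\bar W_\mu(d)=\mathbb E\,W(r_1\cdot d_1,\dots,r_m\cdot d_m)$. Maximizing $\bar W_\mu$ is the same as minimizing the expected decision regret of Wang and Chen. An allocation $\hat d\in\mathcal S$ is **$\varepsilon$-optimal** if
$$\bar W_\mu(\hat d)\ge \bar W_\mu\big((1-\varepsilon)d\big)\qquad\text{for all }d\in\mathcal S.$$

A forecast depends only on the stakeholder's own law. We consider two formats.

* A **continuous forecast** is a continuous map $T:\mathcal P\to\mathbb R^k$. It is paired with an arbitrary rule that maps $(W,\mathcal S,T(\mu_1),\dots,T(\mu_m))$ to an allocation.
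* A **scenario forecast** is any map $F$, possibly discontinuous, from $\mathcal P$ to laws with at most $k$ atoms in $[1/2,2\kappa]^R$. The allocation is any maximizer of $\bar W_\nu$ over $\mathcal S$, where $\nu_i=F(\mu_i)$. Point prediction is the case $k=1$.

A forecast is **$\varepsilon$-sufficient** for a class $\mathcal W$ of measures if its allocations are $\varepsilon$-optimal for every $W\in\mathcal W$, every $\mathcal S$ and all laws. Let $\dim(\mathcal W,\varepsilon)$ and $\operatorname{scen}(\mathcal W,\varepsilon)$ be the least such $k$ in the two formats.

**Remark 1.** Forecasts need not resemble the true laws, so the lower bounds allow any distortion that DFL might learn. Continuity only prevents packing many numbers into one. Our lower bounds on $\dim$ also bound the number of bits in any finite-valued forecast, because each proof gives $2^D$ laws that need distinct forecasts when it shows $\dim\ge D$.

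### 3.1 Fairness Definitions

For $\alpha>0$ with $\alpha\ne1$, put $p=1-\alpha$ and $q=|p|$. Given groups $G_1,\dots,G_K$ that partition $[m]$, define
$$W_\alpha(u)=\frac1p\sum_{i}u_i^p,\qquad W^g_\alpha(u)=\operatorname{sign}(p)\sum_{h=1}^K\Big(\sum_{i\in G_h}u_i^p\Big)^{q}.$$
The first is $\alpha$-fairness (Mo and Walrand, 2000). The second is the two-level measure of Wang and Chen, up to a positive constant. At $\alpha=1$, both are $\sum_i\log u_i$.

The classes $\mathcal W_\alpha$ and $\mathcal W_\alpha^g$ contain these measures for all $m$ and all partitions. The class $\mathcal W_{\min}$ contains $\min_{i\le m}u_i$ for all $m$. The class $\mathcal W_{\rm all}$ contains every measure satisfying Assumption 2, for all $m$.

A measure is **scale-invariant** if one of the following holds for all $t>0$ and $u>0$:

* $W(tu)=t^sW(u)$ and $sW(u)>0$, for some $s\neq0$;
* $W(tu)=W(u)+s\log t$, for some $s>0$.

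This covers $W_\alpha$, $W_\alpha^g$, max-min and the generalized Gini measures. In the two cases, put $V_\mu=(s\bar W_\mu)^{1/s}$ and $V_\mu=\exp(\bar W_\mu/s)$, respectively. On positive allocations, $V_\mu$ is positive, nondecreasing, quasi-concave and homogeneous of degree one, hence concave. An allocation is $\varepsilon$-optimal exactly when $V_\mu(\hat d)\ge(1-\varepsilon)\max_{\mathcal S}V_\mu$.

Throughout, $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\varepsilon$ is sufficiently small. Positive constants $c,C$ may change from line to line. They depend only on $R$, $\kappa$, and the parameter $\alpha$ or the single measure $W$ under discussion.

## 4 Optimal Forecast Size

**Theorem 1** (Classification). *Let $R\ge2$. The mean is a $0$-sufficient forecast for all linear measures. For the classes below, both $\dim(\mathcal W,\varepsilon)$ and $\operatorname{scen}(\mathcal W,\varepsilon)$ have the stated order.*

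| Class $\mathcal W$ | Forecast size |
|---|---|
| Any one nonlinear scale-invariant measure | $\Omega(\log^{R-1}(1/\varepsilon))$ |
| $\mathcal W_\alpha$ for any $\alpha>0$ | $\Theta(\log^{R-1}(1/\varepsilon))$ |
| $\mathcal W^g_\alpha$ for integer $\alpha$ | $\Theta(\log^{R-1}(1/\varepsilon))$ |
| $\mathcal W^g_\alpha$ for non-integer $\alpha$ | $\Theta(\log^{R}(1/\varepsilon))$ |
| $\mathcal W_{\min}$ | $\Theta(\varepsilon^{-(R+1)/2})$ |
| $\mathcal W_{\rm all}$ | $\Theta(\varepsilon^{-(R+1)/2})$ |

The claim about the mean is linearity of expectation. The table follows from Theorems 2, 3 and 5.

### 4.1 A Lower Bound for Every Nonlinear Measure

**Theorem 2** (No finite forecast is exact). *Let $R\ge2$, and let $W$ be scale-invariant and not linear. Then $\dim(\{W\},\varepsilon)$ and $\operatorname{scen}(\{W\},\varepsilon)$ are at least $c\log^{R-1}(1/\varepsilon)$. This holds even if every feasible set is given by a single budget constraint.*

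No smoothness, symmetry or separability is assumed. The proof, in Appendix B, has two steps. Near-optimal decisions at all costs determine $V_\mu$ approximately, up to scale. Finite differences of $\bar W_\mu$ then recover order $\log^{R-1}(1/\varepsilon)$ separate probabilities.

### 4.2 Moment Forecasts for $\alpha$-Fairness

**Theorem 3** ($\alpha$-fairness). *Let $R\ge1$ and $\alpha>0$. The following hold in both formats.*

1. *Size $O(\log^{R-1}(1/\varepsilon))$ suffices for $\mathcal W_\alpha$, and for $\mathcal W_\alpha^g$ when $\alpha$ is an integer.*
2. *When $\alpha$ is not an integer, the optimal size for $\mathcal W_\alpha^g$ is $\Theta(\log^R(1/\varepsilon))$.*

*The continuous forecasts attaining these bounds are expectations of fixed functions of $r$.*

The split has a simple source. For integer $\alpha\ge2$, the outer power in $W_\alpha^g$ has a finite binomial expansion, so only finitely many powers of the magnitude of $r$ matter. Otherwise the expansion is infinite, and the magnitude becomes one more dimension to resolve. The proof is in Appendix C.

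### 4.3 A Universal Forecast

For $\tau\in(0,1]$, the zonoid trimmed region of $\mu$ is
$$K_\tau(\mu)=\Big\{\int r\,g(r)\,d\mu:\ 0\le g\le1/\tau,\ \int g\,d\mu=1\Big\}.$$
These sets are compact and convex, and they shrink as $\tau$ grows. The support function of $K_\tau(\mu)$ is the conditional value-at-risk (CVaR), the mean of the upper $\tau$-tail of $\theta\cdot r$:
$$h^\mu_\tau(\theta)=\min_{t\in\mathbb R}\big\{t+\tau^{-1}\mathbb E_\mu(\theta\cdot r-t)_+\big\}.\tag{1}$$
Define $\Delta(\mu,\nu)=\sup_{\tau\in(0,1],\,|\theta|=1}|h^\mu_\tau(\theta)-h_\tau^\nu(\theta)|$.

Fix $\eta\in(0,1]$ and let $J=\lceil3\kappa\sqrt R/\eta\rceil$. Let $X$ be a $\sqrt\eta$-net of the sphere of radius $2\kappa\sqrt R$ about the origin, with $|X|\le C\eta^{-(R-1)/2}$. For $w\in X$, put
$$f_w^\mu(\tau)=\operatorname{dist}(w,K_\tau(\mu)).$$
This function is continuous and nondecreasing, with values in $[1,3\kappa\sqrt R]$. Although $\tau$ ranges over infinitely many scales, each $w$ therefore sees at most $J$ changes of size $\eta$. Algorithm 1 records only those changes.

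> **Algorithm 1** (Scenario reduction at all levels). Input: $\mu$ and $\eta$.
>
> 1. For each $w\in X$, choose $0<\tau_1<\dots<\tau_n=1$ with $n\le J$ such that $f^\mu_w$ varies by at most $\eta$ on $(0,\tau_1]$ and on each $[\tau_i,\tau_{i+1}]$.
> 2. For each chosen pair $(w,\tau)$, let $y=\int rg\,d\mu$ be the point of $K_\tau(\mu)$ nearest to $w$, with $g\equiv1$ if $\tau=1$. Let $\theta=(w-y)/|w-y|$, and let $t$ attain the minimum in (1).
> 3. For each such pair, record $R+2$ functions: $g$, the coordinates of $rg$, and $(\theta\cdot r-t)_+$.
> 4. Return a law $\nu$ on at most $(R+2)J|X|+1$ points of $\operatorname{supp}\mu$ that gives every recorded function the same integral as $\mu$ does.

**Theorem 4** (Scenario reduction). *For every $\mu\in\mathcal P$, Algorithm 1 returns a law $\nu$ with $O(\eta^{-(R+1)/2})$ atoms, the same mean as $\mu$, and $\Delta(\mu,\nu)\le3\eta$.*

Preserving every tail level gives a stochastic dominance relation for each stakeholder. Dominance passes to the joint objective without accumulating error over stakeholders, which yields the upper bound below.

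**Theorem 5** (Universal forecasts and max-min fairness). *Let $R\ge1$.*

1. *Both $\dim(\mathcal W_{\rm all},\varepsilon)$ and $\operatorname{scen}(\mathcal W_{\rm all},\varepsilon)$ are at most $C\varepsilon^{-(R+1)/2}$.*
2. *Let $M\ge\varepsilon^{-R}$. A continuous forecast that is $\varepsilon$-sufficient for max-min fairness with at most $M$ stakeholders and a single budget constraint has dimension at least*
$$c\,\varepsilon^{-(R-1)/2}\min\{\log M,\ 1/\varepsilon\}.$$
3. *$\operatorname{scen}(\mathcal W_{\min},\varepsilon)\ge c\,\varepsilon^{-(R+1)/2}$.*

Appendix D proves Theorems 4 and 5. A smaller order in Theorem 4 would contradict part 3, so that theorem is also optimal.

The scope of these results is limited in three ways. The bounds are worst-case over laws and instances, and their constants depend on $R$ and $\kappa$. Independence is used in the upper bounds for nonseparable measures. Finally, the full max-min lower bound uses populations at least exponential in $1/\varepsilon$. For polynomial populations, part 2 gives order $\varepsilon^{-(R-1)/2}\log(1/\varepsilon)$, and we do not prove a matching upper bound there.

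## 5 Implications for Fair Decision-Focused Learning

**Single resource allocation.** For $R=1$ and $\alpha\ne1$, the expected $\alpha$-fair objective is $p^{-1}\sum_id_i^p\,\mathbb Er_i^p$. The point prediction $(\mathbb Er_i^p)^{1/p}$ is therefore exactly optimal. At $\alpha=2$ it is the harmonic mean, whereas squared loss targets the arithmetic mean. For the two-level measure, $\alpha-1$ moments are exact when $\alpha\ge2$ is an integer, and Theorem 3 rules out any exact finite forecast for non-integer $\alpha$. That lower bound uses a group of size two, so it does not imply a large effect in large cohorts.

**Multiple resource allocation.** By Theorem 2, each nonlinear scale-invariant measure has an $\varepsilon_0>0$ such that no point forecast is $\varepsilon_0$-sufficient. Predictor capacity, sample size and gradient combination rules cannot change this. For $\alpha$-fairness, it suffices to widen the output to the moments in Theorem 3. These are population minimizers of squared loss, and no decision-focused choice of outputs improves on their number by more than a constant factor.

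**Prediction accuracy.** Appending the mean adds only $R$ coordinates. For scale-invariant measures, our scenario forecasts can also be given the correct mean. Thus every group can have its minimum mean squared error while the decision is $\varepsilon$-optimal. At the population level, accuracy conflicts with regret only because one vector is asked to serve both purposes.

## 6 Conclusion and Discussion

The fairness measure determines how much must be predicted about each person. With several resources, any nonlinear scale-invariant measure makes exact finite forecasts impossible. Among these measures, $\alpha$-fairness has the smallest possible rate and max-min has the largest.

Our results concern representation, and take the conditional laws as given. The sample size needed to learn the optimal forecasts from features remains open. So do the exact dependence on a bounded population size and the rate for the Gini measure.

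## References

Afriat, S. N. (1967). The construction of utility functions from expenditure data. *International Economic Review* 8.

Bayer, C., and Teichmann, J. (2006). The proof of Tchakaloff's theorem. *Proceedings of the AMS* 134.

Bronshtein, E. M., and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal* 16.

Chan, T. M. (2006). Faster core-set constructions and data-stream algorithms in fixed dimensions. *Computational Geometry* 35.

da Fonseca, G. D., and Mount, D. M. (2010). Approximate range searching: The absolute model. *Computational Geometry* 43.

DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica* 63.

Donti, P., Amos, B., and Kolter, J. Z. (2017). Task-based end-to-end model learning in stochastic optimization. *NeurIPS*.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* 10.

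Elmachtoub, A. N., and Grigas, P. (2022). Smart "predict, then optimize". *Management Science* 68.

Fairbrother, J., Turner, A., and Wallace, S. (2015). Scenario generation for single-period portfolio selection problems with tail risk measures. arXiv:1511.04935.

Föllmer, H., and Schied, A. (2016). *Stochastic Finance*, 4th ed. De Gruyter.

Frongillo, R., and Kash, I. A. (2021). Elicitation complexity of statistical properties. *Biometrika* 108.

Garg, A., and Li, M. L. (2026). Learning to allocate: What should we predict? arXiv:2612.33067.

Gopalan, P., Okoroafor, P., Raghavendra, P., Shetty, A., and Singhal, M. (2024). Omnipredictors for regression and the approximate rank of convex functions. arXiv:2401.14645.

Graf, S., and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer.

Høyland, K., and Wallace, S. W. (2001). Generating scenario trees for multistage decision problems. *Management Science* 47.

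Huang, L., Li, J., Phillips, J. M., and Wang, H. (2016). $\varepsilon$-kernel coresets for stochastic points. *ESA*. arXiv:1411.0194.

Koshevoy, G., and Mosler, K. (1997). Zonoid trimming for multivariate distributions. *Annals of Statistics* 25.

Mo, J., and Walrand, J. (2000). Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking* 8.

Mount, K., and Reiter, S. (1974). The informational size of message spaces. *Journal of Economic Theory* 8.

Pinkus, A. (2015). *Ridge Functions*. Cambridge University Press.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Schutte, N., Veviurko, G., Postek, K., and Yorke-Smith, N. (2025). Sufficient decision proxies for decision-focused learning. arXiv:2505.03953.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Varian, H. R. (1983). Non-parametric tests of consumer behaviour. *Review of Economic Studies* 50.

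Wang, Y., and Chen, V. X. (2026). End-to-end fairness optimization with fair decision-focused learning. arXiv:2607.29441.

Wilder, B., Dilkina, B., and Tambe, M. (2019). Melding the data-decisions pipeline: Decision-focused learning for combinatorial optimization. *AAAI*.

## Appendix A. Standard Results

**(F1) Borsuk–Ulam.** If $k<D$, a continuous map from the boundary of $[0,1]^D$ to $\mathbb R^k$ takes equal values at some pair $z$ and $\mathbf 1-z$.

**(F2) Richter–Tchakaloff** (Bayer and Teichmann, 2006). Given $\mu\in\mathcal P$ and $n$ bounded Borel functions, some law on at most $n+1$ points of $\operatorname{supp}\mu$ gives them the same integrals.

**(F3) Bernstein** (Trefethen, 2013, Chapter 8). Let $U\subset\mathbb C$ be an open neighborhood of a compact interval $I$. There are $C$ and $\vartheta<1$ such that every bounded holomorphic $f$ on $U$ is within $C\vartheta^n\sup_U|f|$, on $I$, of a polynomial of degree at most $n$.

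**(F4) Two constants** (Ransford, 1995, Section 4.3). Let $I$ be a nondegenerate closed segment and $E$ a compact set, both inside an open disc. There is $\omega>0$ with the following property. If $f$ is holomorphic on the disc, $|f|\le1$ there, and $|f|\le\delta\le1$ on $I$, then $|f|\le\delta^\omega$ on $E$.

**(F5) Tail means** (Föllmer and Schied, 2016, Chapters 2 and 4). The support function of $K_\tau(\mu)$ equals both (1) and the upper $\tau$-tail mean of $\theta\cdot r$. If $Y,Y'$ are bounded and the lower-tail mean of $Y$ is at least that of $Y'$ at every level, then $\mathbb E\phi(Y)\ge\mathbb E\phi(Y')$ for every finite nondecreasing concave $\phi$.

## Appendix B. The Lower Bound for Nonlinear Measures

### B.1 Supporting Lemmas

Call a positive vector *balanced* if its largest coordinate is at most $\varepsilon^{-1/4}$ times its smallest.

**Lemma 1** (Decisions determine the objective). *Let $V,V':\mathbb R^n_{\ge0}\to[0,\infty)$ be nondecreasing and homogeneous of degree one, and positive and concave on positive vectors. Suppose that for every cost vector $\gamma>0$, one point $x(\gamma)$ of $\{x\ge0:\gamma\cdot x\le1\}$ attains a $1-\varepsilon$ fraction of the maximum of both functions on that set. Then, for some $b\in\mathbb R$ and all balanced $x$,*
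$$|\log V'(x)-\log V(x)-b|\le C_n\varepsilon^{1/4}.$$

*Proof.* Scale $x(\gamma)$ up so that $\gamma\cdot x(\gamma)=1$. Let $1/e(\gamma)$ be the maximum of $V$ on the budget set, so that $e(\gamma)V(x)\le\gamma\cdot x$ for all $x$. Since $V(x(\gamma))\ge(1-\varepsilon)/e(\gamma)$,
$$e(\tilde\gamma)/e(\gamma)\le\tilde\gamma\cdot x(\gamma)/(1-\varepsilon).$$
The same holds for $e'$, defined from $V'$. Put $g=\log(e/e')$. Using $\log y\le y-1$, we get
$$|g(\tilde\gamma)-g(\gamma)|\le(\tilde\gamma-\gamma)\cdot(x(\gamma)-x(\tilde\gamma))+4\varepsilon.$$
Let $\gamma\in[1,L]^n$, and divide the segment from $\mathbf 1$ to $\gamma$ into $N=\lceil\sqrt{L/\varepsilon}\,\rceil$ equal steps. The bounds telescope:
$$|g(\gamma)-g(\mathbf 1)|\le\frac{\gamma\cdot x(\mathbf 1)+\mathbf 1\cdot x(\gamma)-2}{N}+4N\varepsilon\le\frac LN+4N\varepsilon\le9\sqrt{L\varepsilon}.$$
As $g$ is unchanged by scaling, this holds whenever the coordinate ratios of $\gamma$ are at most $L$.

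Now let $x$ be balanced, and let $\gamma^0\ge0$ be a supergradient of $V/V(x)$ at $x$. Homogeneity gives $\gamma^0\cdot x=1$ and $V(y)\le V(x)\,\gamma^0\cdot y$ for all $y\ge0$. Set $\gamma=\gamma^0+\varepsilon^{1/4}\mathbf 1/\|x\|_1$. Then $\gamma\cdot x=1+\varepsilon^{1/4}$ and $1/e(\gamma)\le V(x)$. Since $\gamma^0_l\le1/x_l$, the coordinate ratios of $\gamma$ are at most $2n\varepsilon^{-1/2}$. Hence
$$V'(x)\le\frac{\gamma\cdot x}{e'(\gamma)}\le(1+\varepsilon^{1/4})\exp(g(\gamma))V(x)\le\exp\big(g(\mathbf 1)+C_n\varepsilon^{1/4}\big)V(x).$$
Exchanging $V$ and $V'$ proves the claim with $b=g(\mathbf 1)$. $\square$

Fix a scale-invariant $W$. In the lower bounds of Appendices B and C, stakeholder 1 has a variable law $\mu$ and all others have law $\delta_{\mathbf 1}$. We write $V_\mu$ and $\bar W_\mu$ for this profile.

Call $\mu,\mu'$ *indistinguishable* if $\log V_\mu-\log V_{\mu'}$ is within $C_0\varepsilon^{1/4}$ of a constant on balanced allocations. Here $C_0$ is a sufficiently large constant. By the definition of $V$, there are then $\lambda>0$ and $b\in\mathbb R$ such that
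$$|\bar W_\mu(d)-\lambda\bar W_{\mu'}(d)-b|\le C\varepsilon^{1/4}(1+|\bar W_\mu(d)|)\quad\text{for all balanced }d.\tag{2}$$
We have $b=0$ in the homogeneous case and $\lambda=1$ in the logarithmic case.

**Lemma 2** (From separation to size). *Let $z\mapsto\mu_z$ be an affine map from $[0,1]^D$ to $\mathcal P$, with $D\le1/\varepsilon$. Suppose that $\|z-z'\|_\infty\le\varepsilon^{c_1}$ whenever $\mu_z,\mu_{z'}$ are indistinguishable, for a constant $c_1>0$. Then $\dim(\{W\},\varepsilon)\ge D$ and $\operatorname{scen}(\{W\},\varepsilon)\ge cD$, already for single-budget feasible sets.*

*Proof.* Laws with the same continuous forecast receive the same decisions, so they are indistinguishable by Lemma 1. The pair in (F1) is at distance $1$, which gives the first bound.

Take an $\varepsilon$-sufficient scenario forecast $F$ with $k\le D$ atoms. For each $z$, its decisions are optimal for the forecast profile and $\varepsilon$-optimal for the true profile. Lemma 1 therefore applies to these two objectives.

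Round the atom coordinates of $F(\mu_z)$ to precision $\varepsilon$, and its weights to precision $\varepsilon/k$. There are at most $(Ck/\varepsilon)^{(R+1)k}$ outcomes. Two forecasts with the same outcome have functions $V$ within a factor $1+C\varepsilon$, for the following reasons. Moving the atoms changes each utility by a factor $1+O(\varepsilon)$. Changing the weights moves mass at most $\varepsilon$, and at a fixed allocation $W(u)$ varies only by a bounded factor, or by a bounded amount in the logarithmic case.

Laws with the same rounded forecast are thus indistinguishable. A grid of spacing $2\varepsilon^{c_1}$ gives $(Ck/\varepsilon)^{(R+1)k}\ge(\varepsilon^{-c_1}/2)^D$, and so $k\ge cD$. $\square$

For $N\ge4$, let $A=\{0,\dots,N-1\}^{R-1}$, $j=(R-1)(N-1)$ and $\beta=\sqrt\kappa-1$. For $a\in A$, put
$$r^a=(1,\ 1+\beta a_1/N,\ \dots,\ 1+\beta a_{R-1}/N)\in[1,\sqrt\kappa]^R.$$
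Let $Q=[1/(2R\kappa),2]^R$.

**Lemma 3** (Isolating one direction). *For each $a\in A$ and $t>0$, there is a linear functional $L_{a,t}$, a signed sum of $2^j$ evaluations at points of $tQ$, with two properties.*

1. *It annihilates every function $d\mapsto\phi(r^{a'}\cdot d)$ with $a'\ne a$.*
2. *For smooth $\phi$, it sends $d\mapsto\phi(r^a\cdot d)$ to $t^jP_a\,\mathbb E\phi^{(j)}(t\xi_a)$. The random variable $\xi_a\in[1,2]$ and the number $P_a\ge e^{-CN}/j!$ do not depend on $t$ or $\phi$.*

*Proof.* Let $v_1,\dots,v_j$ be the vectors
$$\frac{\operatorname{sign}(a_l-h)}{2R\kappa^2j}\big(e_{l+1}-(1+\beta h/N)e_1\big),\qquad l\in[R-1],\quad h\in\{0,\dots,N-1\}\setminus\{a_l\},$$
where $e_l$ are the coordinate vectors. Define
$$L_{a,t}f=\sum_{I\subseteq[j]}(-1)^{j-|I|}f\Big(t\Big(\frac{\mathbf 1}{\|r^a\|_1}+\sum_{i\in I}v_i\Big)\Big).$$
The points lie in $tQ$ because $\sum_i\|v_i\|_\infty\le1/(2R\kappa)$. If $a'_l\ne a_l$, the vector indexed by $(l,a'_l)$ is orthogonal to $r^{a'}$, and the terms cancel in pairs. This proves property 1.

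The numbers $s_i=r^a\cdot v_i$ have the form $\beta|a_l-h|/(2R\kappa^2jN)$. They are positive and sum to at most one. Applying the fundamental theorem of calculus $j$ times gives property 2 with $P_a=\prod_is_i$ and $\xi_a=1+\sum_is_iU_i$, where the $U_i$ are independent and uniform on $[0,1]$. The bound on $P_a$ follows from $j!\ge(j/e)^j$ and
$$\prod_{h\ne a_l}\frac{|a_l-h|}{N}=\frac{a_l!\,(N-1-a_l)!}{N^{N-1}}\ge(2e)^{-N}.\qquad\square$$

### B.2 Proof of Theorem 2

*Step 1: a curved section.* Suppose $W$ were affine in each coordinate separately on positive vectors. It would then be a polynomial whose Hessian has zero diagonal. Concavity would force the whole Hessian to vanish, and scale invariance would make $W$ linear. So, after relabeling, there are $u_2,\dots,u_m>0$ such that $\phi(t)=W(t,u_2,\dots,u_m)$ is not affine on $(0,\infty)$.

Choose $y>0$ in the support of the measure $-\phi''$. Let $\chi$ be a smooth probability density that is positive exactly on $(1/4,4)$, and set
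$$\psi(t)=\int\phi(wt)\chi(w)\,dw=t^{-1}\int\phi(x)\chi(x/t)\,dx.$$
Then $\psi''(t)=t^{-3}\int x^2\chi(x/t)\,\phi''(dx)\le-c$ on $[y,2y]$. Since $\phi$ is concave and nondecreasing, $|\phi(x)|\le Cx$ for $x\ge y/(8R\kappa)$. Differentiating under the integral shows that $\psi^{(i)}(t)=O_i(t^{1-i})$ as $t\to\infty$.

*Step 2: a large difference.* Fix $a\in A$, and let $H(t)$ be the value of $L_{a,t}$ on $d\mapsto\psi(r^a\cdot d)$. Lemma 3 and repeated integration by parts give
$$\int_y^\infty(t-y)^{j-3}t^{-j}H(t)\,dt=(-1)^j(j-3)!\,P_a\,\mathbb E\big[\xi_a^{2-j}\psi''(y\xi_a)\big].$$
The derivative bounds in Step 1 ensure absolute convergence and remove the boundary terms at infinity. It follows that $\int_y^\infty t^{-3}|H(t)|\,dt\ge e^{-CN}$.

We also have $|H(t)|\le C2^jt$. For a large constant $C_1$, the range $t>e^{C_1N}$ therefore contributes at most half of this lower bound. Hence there is $t_a\in[y,e^{C_1N}]$ with $|H(t_a)|\ge e^{-CN}$.

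*Step 3: recovering the probabilities.* Take $N=\lfloor c_2\log(1/\varepsilon)\rfloor$ with $c_2$ small. Suppose that $\mu=\sum_a\pi_a\delta_{r^a}$ and $\mu'=\sum_a\pi'_a\delta_{r^a}$ are indistinguishable. Fix $d_i=u_i\mathbf 1/R$ for $i\ge2$. All allocations with $d_1\in wt_aQ$ and $w\in[1/4,4]$ are balanced. Averaging (2) over $w$ with density $\chi$ yields
$$\Big|\sum_{a'}(\pi_{a'}-\lambda\pi'_{a'})\,\psi(r^{a'}\cdot d_1)-b\Big|\le e^{CN}\varepsilon^{1/4}\qquad\text{for }d_1\in t_aQ.$$
Apply $L_{a,t_a}$, which also annihilates constants. By Step 2, $|\pi_a-\lambda\pi'_a|\le e^{CN}\varepsilon^{1/4}$ for every $a$. Summing over $a$ gives a bound of the same form on $|1-\lambda|$. Therefore $\|\pi-\pi'\|_\infty\le e^{CN}\varepsilon^{1/4}$.

Let $D=N^{R-1}-1$. For $z\in[0,1]^D$, put mass $z_a/N^{R-1}$ on each $r^a$ with $a\ne0$, and the remaining mass on $r^0$. For small $c_2$, indistinguishability implies $\|z-z'\|_\infty\le\varepsilon^{1/5}$. Lemma 2 completes the proof. $\square$

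## Appendix C. Proof of Theorem 3

### C.1 Upper Bounds

We give a list of moments such that, if $\mu_i$ and $\nu_i$ share them for every $i$, then $V_\mu$ and $V_\nu$ agree within a factor $1+C\vartheta^n$, uniformly in $d$ and $m$. With $n=O(\log(1/\varepsilon))$, every maximizer of $V_\nu$ is then $\varepsilon$-optimal. The continuous forecast reports the moments, and its decision rule optimizes under any laws that match them. The scenario forecast reports a matching law from (F2).

If $\alpha\ge1$ and some $d_i=0$, both objectives are $-\infty$. If $\alpha<1$, such stakeholders can be dropped. So assume every $d_i\ne0$, and write $\bar x=x/\|x\|_1$.

*Part 1.* For a fixed exponent $b$, take the moments $\mathbb E[\|r\|_1^bP(\bar r)]$, where $P$ runs over the monomials of degree at most $n$ in the first $R-1$ coordinates of $\bar r$. There are $O(n^{R-1})$ of them. We have
$$(r\cdot d_i)^b=\|d_i\|_1^b\,\|r\|_1^b\,(\bar r\cdot\bar d_i)^b,\qquad \bar r\cdot\bar d_i\in[1/(R\kappa),1].$$
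By (F3) applied to $t^b$, these moments determine $\mathbb E(r\cdot d_i)^b$ within a factor $1+C\vartheta^n$. Taking $b=p$ handles $W_\alpha$ for $\alpha\ne1$.

For integer $\alpha\ge2$, take $b=p,2p,\dots,qp$. The function $-W_\alpha^g$ is a polynomial of degree $q$ in the $u_i^p$, with nonnegative coefficients. By independence, the expectation of each monomial is a product of at most $q$ of the quantities just approximated.

For $\alpha=1$, take $b=0$, add the moment $\mathbb E\log\|r\|_1$, and apply (F3) to $\log t$. This determines each $\mathbb E\log u_i$, and hence $\log V_\mu=\bar W_\mu/m$, within $C\vartheta^n$.

*Part 2.* Take all $O(n^R)$ moments of $r$ of degree at most $n$. Fix a group $G$, and put $a_i=\|d_i\|_1^p$ and $S=\sum_{i\in G}a_i$. Replace $\mu_i$ by $\nu_i$ one stakeholder at a time. Given the other impacts, the absolute value of the group term is
$$f(t)=(B+a_it^p)^q,\qquad t=r_i\cdot\bar d_i\in[1,\kappa],$$
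where $c(S-a_i)\le B\le C(S-a_i)$.

On a fixed thin convex complex neighborhood of $[1,\kappa]$, we have $\operatorname{Re}t^p\ge c$. There $f$ is holomorphic, $cS\le|B+a_it^p|\le CS$, and $|f'|\le Ca_iS^{q-1}$. Applying (F3) to $f-f(1)$ shows that the replacement changes the expectation by at most $C\vartheta^na_iS^{q-1}$. These errors sum to $C\vartheta^nS^q$, while the group term has absolute value at least $cS^q$. All group terms have the same sign, so the total relative error is $O(\vartheta^n)$. $\square$

### C.2 Lower Bound for Non-Integer $\alpha$

Use one group of two stakeholders, and let $N=\lfloor c_2\log(1/\varepsilon)\rfloor$ with $c_2$ small. Suppose $\mu,\mu'$ are indistinguishable. Then (2) holds with $b=0$, and evaluating it at one fixed allocation shows $\lambda\le C$. Put $\sigma=\mu-\lambda\mu'$. For $d_1\in Q$, define
$$\Phi(x)=\int\big(1+x(r\cdot d_1)^p\big)^q\,d\sigma(r).$$
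This function is holomorphic and bounded by $C$ on a disc $|x|<x_0$ of constant radius. Substituting $x=u_2^{-p}$ in (2) gives $|\Phi|\le C\varepsilon^{1/4}$ on $[x_0/4,x_0/2]$. By (F4), $|\Phi|\le C\varepsilon^c$ for $|x|\le x_0/8$.

Since $q$ is not an integer, $|\binom ql|\ge c(l+1)^{-q-1}$. Cauchy's estimates therefore give
$$\Big|\int(r\cdot d_1)^{pl}\,d\sigma\Big|\le e^{CN}\varepsilon^c\qquad(0\le l\le2N,\ d_1\in Q).\tag{3}$$
The case $l=0$ bounds $|1-\lambda|$.

Choose $\rho_0,\dots,\rho_{2N}\in[1,\sqrt\kappa]$ so that the numbers $y_h=\rho_h^p$ are equally spaced from $1$ to $\kappa^{p/2}$. Restrict attention to laws on the points $\rho_hr^a$, and define
$$M_{a,l}(\mu)=\sum_h\mu(\{\rho_hr^a\})\,y_h^l.$$
The integral in (3) equals $\sum_aM_{a,l}(\sigma)(r^a\cdot d_1)^{pl}$. The functional $L_{a,1}$ sends it to
$$M_{a,l}(\sigma)\,P_a\,\mathbb E\xi_a^{pl-j}\prod_{i=0}^{j-1}(pl-i).$$

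Of any two consecutive integers $l$, at least one satisfies $\operatorname{dist}(pl,\mathbb Z)\ge\operatorname{dist}(p,\mathbb Z)/2$. Fix a set $\Lambda\subseteq[2N]$ of $N$ such integers. For $l\in\Lambda$, the smallest factor $|pl-i|$ is at least $c$, and the $(h+1)$-st smallest is at least $h/2$. The coefficient of $M_{a,l}(\sigma)$ thus has absolute value at least $e^{-CN}$. This also holds for $R=1$, where the product is empty. Together with the bound on $|1-\lambda|$, we obtain
$$|M_{a,l}(\mu)-M_{a,l}(\mu')|\le e^{CN}\varepsilon^c\qquad(a\in A,\ l\in\Lambda).\tag{4}$$

It remains to vary these $N^R$ moments freely. The inverse of the Vandermonde matrix $(y_h^l)_{0\le h,l\le2N}$ has entries at most $e^{CN}$ in absolute value. Indeed, they are the coefficients of the Lagrange polynomials, whose numerators have coefficients at most $C^N$ and whose denominators have absolute value at least $(c/N)^{2N}h!(2N-h)!$.

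Start from the uniform law on the points $\rho_hr^a$. For $z\in[0,1]^{A\times\Lambda}$, increase $M_{a,l}$ by $e^{-C_1N}z_{a,l}$ for $l\in\Lambda$, and keep the other moments with $0\le l\le2N$ fixed. The total mass is unchanged, and the weights stay positive if $C_1$ is large. This defines an affine family $\mu_z$. For small $c_2$, (4) shows that indistinguishability implies $\|z-z'\|_\infty\le\varepsilon^{c/2}$. Apply Lemma 2 with $D=N^R$. $\square$

## Appendix D. Universal Forecasts and Max-Min Fairness

### D.1 Supporting Lemmas

**Lemma 4** (Distances control support functions). *If $|f^\mu_w(\tau)-f^\nu_w(\tau)|\le2\eta$ for all $w\in X$ and $\tau\in(0,1]$, then $\Delta(\mu,\nu)\le3\eta$.*

*Proof.* Fix $\tau$ and a unit vector $\theta$, and let $x$ maximize $\theta\cdot x$ on $K_\tau(\mu)$. The ray $x+t\theta$ meets the enclosing sphere at some $t\ge1$. Choose $w=x+t\theta+v\in X$ with $|v|\le\sqrt\eta$. Then $|w-x|\ge1$ and $\theta\cdot(w-x)\ge0$, so
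$$|w-x|-\theta\cdot(w-x)=\frac{|v|^2-(\theta\cdot v)^2}{|w-x|+\theta\cdot(w-x)}\le\eta.$$
The point $y\in K_\tau(\nu)$ nearest to $w$ satisfies $|w-y|\le|w-x|+2\eta$. Hence $\theta\cdot y\ge\theta\cdot w-|w-y|\ge\theta\cdot x-3\eta$. Now exchange $\mu$ and $\nu$. $\square$

**Lemma 5** (Errors do not accumulate). *Suppose $\Delta(\mu_i,\nu_i)\le\delta\le1/2$ for all $i$. For every $W\in\mathcal W_{\rm all}$, any maximizer $\hat d$ of $d\mapsto\bar W_\nu(d/(1+\delta))$ on $\mathcal S$ is $2\delta$-optimal under $\mu$.*

*Proof.* At each level, the lower-tail means of $r\cdot d_i$ under $\mu_i$ and $\nu_i$ differ by at most $\delta|d_i|$. Both are at least $\|d_i\|_1\ge|d_i|$, so they agree within a factor $1+\delta$. By independence, we may apply (F5) to one coordinate of $W$ at a time. This gives
$$\bar W_\nu((1+\delta)d)\ge\bar W_\mu(d),\qquad\bar W_\mu((1+\delta)d)\ge\bar W_\nu(d).$$
If $W$ takes the value $-\infty$, apply the argument to $W(\cdot+t\mathbf 1)$ and let $t\downarrow0$ by monotone convergence. For every $d\in\mathcal S$, it follows that
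$$\bar W_\mu(\hat d)\ge\bar W_\nu\Big(\frac{\hat d}{1+\delta}\Big)\ge\bar W_\nu\Big(\frac{d}{1+\delta}\Big)\ge\bar W_\mu\Big(\frac d{(1+\delta)^2}\Big)\ge\bar W_\mu((1-2\delta)d).\qquad\square$$

### D.2 Proof of Theorem 4

The law in step 4 exists by (F2), and it has $O(\eta^{-(R+1)/2})$ atoms. The functions recorded at $\tau=1$ preserve the mean.

Consider a chosen pair $(w,\tau)$. Matching $g$ and $rg$ gives $y\in K_\tau(\nu)$. Matching $(\theta\cdot r-t)_+$ gives $h_\tau^\nu(\theta)\le h_\tau^\mu(\theta)=\theta\cdot y$, by (1). So $y$ is also the point of $K_\tau(\nu)$ nearest to $w$, and $f_w^\nu(\tau)=f_w^\mu(\tau)$.

By monotonicity, $|f^\nu_w-f^\mu_w|\le\eta$ on $[\tau_1,1]$. As $\tau\downarrow0$, the set $K_\tau(\mu)$ converges to the convex hull of $\operatorname{supp}\mu$, which contains every $K_\tau(\nu)$. On $(0,\tau_1]$, both functions therefore lie between $f_w^\mu(0+)$ and $f^\mu_w(\tau_1)$, and again differ by at most $\eta$. Lemma 4 finishes the proof. $\square$

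### D.3 Proof of Theorem 5

**Part 1.** Take $\eta=\varepsilon/6$. For the scenario forecast, divide the atoms from Theorem 4 by $1+3\eta$ and apply Lemma 5. For scale-invariant measures the division does not affect the decision and can be omitted.

For the continuous forecast, let $\chi(x)=\min\{1,(1-x)_+\}$ and define
$$T_{w,j}(\mu)=\int_0^1\chi\big(f^\mu_w(\tau)/\eta-j\big)\,d\tau,\qquad w\in X,\ j\in[J].$$
This has $O(\varepsilon^{-(R+1)/2})$ coordinates. By (1), the Hausdorff distance between $K_\tau(\mu)$ and $K_\tau(\nu)$ is at most $1/\tau$ times the 1-Wasserstein distance between the laws. So $T$ is continuous by dominated convergence.

Suppose $T(\mu)=T(\nu)$. Fix $w$ and $\tau$, and let $j=\lceil f_w^\mu(\tau)/\eta\rceil$. Monotonicity gives $T_{w,j}(\mu)\ge\tau$. If $f^\nu_w(\tau')\ge(j+1)\eta$ for some $\tau'<\tau$, then $T_{w,j}(\nu)\le\tau'$, a contradiction. By continuity in $\tau$,
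$$f^\nu_w(\tau)\le(j+1)\eta\le f^\mu_w(\tau)+2\eta.$$
By symmetry and Lemma 4, $\Delta(\mu,\nu)\le3\eta$. The decision rule selects any laws with the reported forecasts and applies Lemma 5.

**Part 2.** *The laws.* Let $o=\frac{1+\kappa}2\mathbf 1$, $\varrho=\frac{\kappa-1}2$, and now $\eta=20\kappa\sqrt R\,\varepsilon$. Let $U$ be a set of $\Theta(\eta^{-(R-1)/2})$ nonnegative unit vectors with pairwise distances at least $2\sqrt{\eta/\varrho}$. Fix $B\ge2$, depending only on $R$, such that
$$3\sum_{l\ge1}B^{-l}(l+1)\big(1+2\sqrt{l+1}\big)^R\le\frac1{100}.\tag{5}$$
Let $L=\lfloor\min\{\varrho/(2\eta),\ \log M/(2\log B)\}\rfloor$. For $j\in[L]$ and $\theta\in U$, define
$$\rho_j=\varrho/2+j\eta,\qquad r_{j,\theta}=o-\rho_j\theta\in\Omega,\qquad w_j=B^{-j}/|U|.$$
For $z\in[0,1]^{[L]\times U}$, let $\mu_z$ put mass $z_{j,\theta}w_j$ on $r_{j,\theta}$ and the remaining mass on $o$.

We show that $\mu_z$ and $\mu_{z'}$ need distinct forecasts whenever $z_{j,\theta}=1$ and $z'_{j,\theta}=0$ for some $(j,\theta)$. By (F1), the dimension is then at least $L|U|$, which is the claimed bound.

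*The instance.* There are $n=\lceil2/w_j\rceil\le3/w_j$ stakeholders who all have law $\mu_z$, or all have law $\mu_{z'}$. Each has cost vector $r_{j,\theta}/n$. One reference stakeholder has law $\delta_{\mathbf 1}$ and unit costs. The budget is one. The population is at most $4|U|B^L\le M$, since $B^L\le\sqrt M$ and $4|U|\le\varepsilon^{-R/2}$.

Put $\zeta=r_{j,\theta}\cdot\theta\in[1,\kappa\sqrt R]$ and $\beta=\eta/\zeta\ge20\varepsilon$. For $(j',\theta')\ne(j,\theta)$,
$$\zeta+\eta-r_{j',\theta'}\cdot\theta=(j'-j+1)\eta-\tfrac12\rho_{j'}|\theta-\theta'|^2.$$
This is nonpositive if $j'\le j$. If $j'=j+l$, it is at most $(l+1)\eta$. By volume comparison, it is then positive for at most $(1+2\sqrt{l+1})^R$ vectors $\theta'$. Also $o\cdot\theta\ge\zeta+\eta$.

Let $Z=\min_{i\le n}r_i\cdot\theta$. Bounding the largest shortfall by the sum of the shortfalls and using (5), we get
$$\mathbb E_z(\zeta-Z)_+\le\eta/100,\qquad\mathbb E_{z'}(\zeta+\eta-Z)_+\le\eta/100.$$

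*Two good allocations.* Under $z$, give each of the $n$ stakeholders $\theta/(2\zeta)$ and spend the rest on the reference stakeholder. The expected minimum utility is at least $1/2-\beta/200$. Under $z'$, give them $\theta/(2\zeta+\eta)$ instead. The expected minimum is at least
$$\frac{\zeta+0.99\eta}{2\zeta+\eta}\ge\frac12+\frac\beta5.$$

*No common allocation.* Suppose one allocation is $\varepsilon$-optimal in both cases. Let $y$ be the reference utility, which equals its cost. The case $z'$ forces $y\ge1/2+\beta/5-\varepsilon>1/2$.

Under $z$, concavity and symmetry let us replace $d_1,\dots,d_n$ by their average $\bar d$ without lowering the objective. The budget gives $r_{j,\theta}\cdot\bar d\le1-y$. With probability at least $1-e^{-2}>3/4$, some stakeholder has impact $r_{j,\theta}$. The objective is therefore at most
$$\tfrac34(1-y)+\tfrac14y\le\tfrac12-\tfrac\beta{10}+\tfrac\varepsilon2<\tfrac12-\tfrac\beta{200}-\varepsilon.$$
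This contradicts $\varepsilon$-optimality under $z$.

**Part 3.** Let $F$ be an $\varepsilon$-sufficient forecast with $k$ scenarios. We show that correct decisions force its atoms to occupy many distinct places.

*The law.* Keep $o$ and $\varrho$, and now set $\rho_j=\varrho/2+j\varepsilon$ for $1\le j\le L=\lfloor\varrho/(2\varepsilon)\rfloor$. Let $\mu$ spread mass $w_j$ uniformly on the sphere of radius $\rho_j$ about $o$, with the remaining mass at $o$.

Choose $w_1,n_1,w_2,n_2,\dots$ in this order, with each $w_j>0$ small enough and each integer $n_j$ large enough given the earlier choices. We can then ensure the following for every $j$ and every unit vector $\theta$. With probability at least $1-\varepsilon$, the minimum of $n_j$ independent copies of $r\cdot\theta$ is within $\varepsilon$ of $\zeta=o\cdot\theta-\rho_j$. We can also make every ratio $n_{j+1}/(kn_j)$ exceed any given constant. Put $\nu=F(\mu)$.

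*The instances.* Fix $j$ and a unit vector $\theta\ge0$. Take $n_j$ stakeholders with law $\mu$ and $n'$ with law $\delta_{\mathbf 1}$. The feasible allocations give $x\theta$ to each of the former and $ye_1$ to each of the latter, where $x,y\ge0$ and $x+y=1$. The true objective is $\min\{x\zeta,y\}+O(\varepsilon)$. So every $\varepsilon$-optimal allocation has $y/x=\zeta+O(\varepsilon)$.

Let $\hat Z$ be the minimum of $n_j$ independent copies of $r\cdot\theta$ under $\nu$. Let $\xi$ be the least first coordinate of an atom of $F(\delta_{\mathbf 1})$. As $n'\to\infty$, the forecast objective converges uniformly to $\mathbb E\min\{x\hat Z,y\xi\}$. By compactness, this limit has a maximizer with $t=y/x=\zeta+O(\varepsilon)$. The two one-sided optimality conditions there are
$$\xi\,\mathbb P(\hat Z>\xi t)\le\mathbb E[\hat Z;\hat Z\le\xi t],\qquad\mathbb E[\hat Z;\hat Z<\xi t]\le\xi\,\mathbb P(\hat Z\ge\xi t).$$
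Both $\hat Z$ and $\xi$ lie between positive constants. Hence $\mathbb P(\hat Z\le\xi t)\ge c$ and $\mathbb P(\hat Z\ge\xi t)\ge c$, and so
$$\nu(r\cdot\theta\le\xi t)\ge c/n_j,\qquad\nu(r\cdot\theta<\xi t)\le C/n_j.\tag{6}$$

*Counting atoms.* To each atom $r$ of $\nu$, associate $v=o-r/\xi$ and its coordinatewise positive part $v_+$. Let $j<L$. By the first inequality in (6), some atom of mass at least $c/(kn_j)$ satisfies
$$v_+\cdot\theta\ge v\cdot\theta\ge\rho_j-C\varepsilon.$$
Its mass exceeds $C/n_{j+1}$. The second inequality in (6), at level $j+1$, therefore gives $v\cdot\theta'\le\rho_{j+1}+C\varepsilon$ for every unit vector $\theta'\ge0$. That is, $|v_+|\le\rho_{j+1}+C\varepsilon$.

It follows that $|v_+|=\rho_j+O(\varepsilon)$ and that $v_+/|v_+|$ is within $O(\sqrt\varepsilon)$ of $\theta$. Let $\theta$ range over a maximal $\sqrt\varepsilon$-separated set of nonnegative unit vectors. There are $\Omega(\varepsilon^{-(R+1)/2})$ pairs $(j,\theta)$, and each atom serves only $O(1)$ of them. Hence $k\ge c\,\varepsilon^{-(R+1)/2}$. $\square$
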